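\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\const}{\mathrm{const}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Horizon-Free Normalized Maximum Likelihood with Luckiness\\ for Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalized maximum likelihood with luckiness (LNML) is exactly minimax, but its predictions usually depend on the total number of observations.
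The multivariate normal model with conjugate luckiness is one of the few known exceptions.
We determine how far this exception extends to Gaussian graphical models.
The centered model of a graph has a horizon-free LNML for some positive luckiness function if and only if the graph is an \emph{interval graph}.
No form or regularity of the luckiness is assumed.
For every interval graph we give the luckiness, the capacity and the predictions in closed form.
Conjugate luckiness works only for the graphs whose models have a transitive symmetry group.
Thus luckiness can remove a dependence on the horizon that conditioning on initial data cannot, as it does for Gaussian Markov chains and banded precision matrices.
\end{abstract}

\section{Introduction}

The normalized maximum likelihood (NML) distribution minimizes the worst-case regret under logarithmic loss \cite{shtarkov}.
When its normalizer is infinite, one can condition on initial data (CNML) or, more generally, weight the parameters by a luckiness function (LNML) \cite{grunwald}.
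These distributions are defined separately for each sample size, and they rarely fit together into one stochastic process \cite{revisited}.
When they do, a single sequential predictor is exactly minimax at every horizon.

Hedayati and Bartlett \cite{hedayati} asked which models have this property for CNML.
Bartlett et al.\ \cite{bartlett} showed that, among one-dimensional exponential families, only the Gaussian, gamma and Tweedie $3/2$ families do.
Miyaguchi \cite{miyaguchi} computed LNML for the multivariate normal model with a normal--Wishart luckiness, observed that it is horizon-free, and asked for extensions to other exponential families.
There the property can be explained by a group of data transformations that acts transitively on the model.
This leaves open whether the freedom to choose the luckiness produces any new horizon-free models, and if so, which.

We answer both questions for centered Gaussian graphical models.
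A horizon-free LNML exists exactly for interval graphs.
For conjugate luckiness, the graph must have no induced path or cycle on four vertices, which is the known condition for a transitive linear group \cite{letac,draisma}.
The path on four vertices is therefore a model that needs a non-conjugate luckiness.
On the other hand, a closed-form likelihood maximizer is not enough: there is a tree on seven vertices for which every luckiness fails.

Our luckiness is a particular member of the multi-shape Wishart kernels studied by Letac and Massam \cite{letac} and in \cite{bendavid,graczyk}.
Those papers compute Laplace transforms of such kernels and study their dependence on the elimination order.
The new ingredient in the construction is a choice of shapes for which the likelihood can be maximized in one order and integrated in the opposite order.
NML-based model selection criteria for Gaussian networks were given in \cite{alipourfard}.
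To our knowledge, neither direction of the characterization has appeared before.

Section~2 fixes the definitions.
Section~3 derives the closed forms for interval graphs, and Section~4 proves that no other graph is possible.
Section~5 discusses examples and the scope of the results.

\section{NML with Luckiness (LNML) and the Horizon}

Let $G$ be a graph on $\{1,\dots,m\}$.
We write $v\sim w$ for adjacency and $N[v]$ for the set consisting of $v$ and its neighbors.
Vertices with $N[v]=N[w]$ are \emph{twins}.
The graph is an \emph{interval graph} if its vertices can be represented by closed real intervals that intersect exactly when the vertices are adjacent.

Let $L$ be the space of symmetric matrices whose off-diagonal entries vanish on the non-edges of $G$, and let $d=\dim L$.
Let $P$ be the orthogonal projection onto $L$ for $\ip XY=\tr XY$, and let $\Omega=\{K\in L:K>0\}$.
The Gaussian graphical model of $G$ consists of the densities
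\[
 f(x^n;K)=(2\pi)^{-\frac{mn}2}|K|^{\frac n2}\exp\Big\{-\frac12\sum_{i=1}^n x_i^\top Kx_i\Big\},\qquad K\in\Omega .
\]
We always write $\Sigma=K^{-1}$.
A \emph{luckiness} is any function $\pi:\Omega\to(0,\infty)$.
Its LNML and capacity are
\[
 \bar p_n(x^n)=\frac{\sup_{K}f(x^n;K)\pi(K)}{C_n},\qquad
 C_n=\int\sup_K f(x^n;K)\pi(K)\,dx^n .
\]
This is the variant LNML2 of \cite{grunwald}.
It minimizes $\sup_{K,x^n}\log\{f(x^n;K)\pi(K)/q(x^n)\}$ over densities $q$.
We call $\pi$ \emph{horizon-free} if, for all sufficiently large $n$,
\begin{equation}\label{eq:free}
 C_n<\infty\quad\text{and}\quad \int\bar p_{n+1}(x^{n+1})\,dx_{n+1}=\bar p_n(x^n)\quad\text{almost everywhere.}
\end{equation}
A \emph{conjugate} luckiness has the form $|K|^{\nu/2}e^{-\ip{S_0}K/2}$ with $\nu>m-1$ and $S_0>0$.
CNML given $\nu$ initial observations with nonsingular scatter matrix $S_0$ is of this form.

We use two standard facts \cite{lauritzen}.
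First, $K\mapsto P\Sigma$ is an analytic diffeomorphism from $\Omega$ onto the open cone $\Omega^*=\{PS:S>0\}$.
For the second, put $S_{v|B}=S_{vv}-S_{vB}S_{BB}^{-1}S_{Bv}$, and call an acyclic orientation of $G$ \emph{perfect} if each parent set $\pa(v)$ is a clique.
Given a perfect orientation,
\begin{equation}\label{eq:chol}
 K=\sum_v k_vk_v^\top,\qquad k_v=\Sigma_{v|\pa(v)}^{-1/2}(e_v-\beta_v),
\end{equation}
where $\beta_v$ contains the regression coefficients of variable $v$ on $\pa(v)$.
The coefficients and the positive variances $\Sigma_{v|\pa(v)}$ vary freely, and they parametrize $\Omega$.

\section{LNML for Interval Graphs}

Fix an interval representation of $G$ with $2m$ distinct endpoints.
Let $\pa(v)$ be the set of other intervals containing the left endpoint of $v$.
This defines a perfect orientation.
Let $q_v$ be the number of intervals lying entirely to the left of $v$.
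For $\nu>m-1$ and $S_0>0$, put $\nu_v=\nu-q_v>0$ and
\begin{equation}\label{eq:luck}
 \pi(K)=e^{-\ip{S_0}K/2}\prod_v\Sigma_{v|\pa(v)}^{-\nu_v/2}.
\end{equation}

\begin{theorem}[Interval luckiness]\label{thm:closed}
The luckiness \eqref{eq:luck} satisfies \eqref{eq:free} for all $n\ge0$.
With $S_n=S_0+\sum_{i\le n}x_ix_i^\top$, its capacity and LNML are
\begin{align*}
 C_n&=2^{-\frac{mn}2}\frac{\Gamma_m(\frac\nu2)}{\Gamma_m(\frac{n+\nu}2)}
 \prod_v\Big(\frac{n+\nu_v}e\Big)^{\frac{n+\nu_v}2}(S_0)_{v|\pa(v)}^{-\nu_v/2},\\
 \bar p_n(x^n)&=\pi^{-\frac{mn}2}\frac{\Gamma_m(\frac{n+\nu}2)}{\Gamma_m(\frac\nu2)}
 \prod_v\frac{(S_0)_{v|\pa(v)}^{\nu_v/2}}{(S_n)_{v|\pa(v)}^{(n+\nu_v)/2}},
\end{align*}
where $\Gamma_m$ is the multivariate gamma function.
\end{theorem}

\begin{proof}
By \eqref{eq:chol}, the maximization splits into one regression per vertex:
\[
 \sup_Kf(x^n;K)\pi(K)=(2\pi)^{-\frac{mn}2}g_n\prod_v\Big(\frac{n+\nu_v}e\Big)^{\frac{n+\nu_v}2},
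 \qquad g_n=\prod_v(S_n)_{v|\pa(v)}^{-(n+\nu_v)/2}.
\]
Write $S=S_{n-1}$, $x=x_n$, $\alpha=n+\nu$ and $\omega_B=1+x_B^\top S_{BB}^{-1}x_B$.
The matrix determinant lemma gives
\begin{equation}\label{eq:forward}
 \frac{g_n}{g_{n-1}}=\prod_vS_{v|\pa(v)}^{-1/2}
 \Big(\frac{\omega_{\pa(v)\cup v}}{\omega_{\pa(v)}}\Big)^{-(\alpha-q_v)/2}.
\end{equation}

Let $B_v$ be the set of other intervals containing the right endpoint of $v$, and let $b_v$ be the rank of this endpoint among the right endpoints.
Move a point along the line from left to right.
Let $B$ be the set of intervals containing it and $b$ the number of intervals already ended.
At the left endpoint of $v$, the set $B$ changes from $\pa(v)$ to $\pa(v)\cup v$, while $b=q_v$.
At the right endpoint, $B$ changes from $B_v\cup v$ to $B_v$, and $b$ from $b_v-1$ to $b_v$.
The quantity $|S_{BB}|\,\omega_B^{\alpha-b}$ starts and ends at $1$, so its $2m$ successive ratios multiply to $1$.
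Hence
\begin{equation}\label{eq:backward}
 \frac{g_n}{g_{n-1}}=\prod_vS_{v|B_v}^{-1/2}\,
 \omega_{B_v}^{(\alpha-b_v)/2}\,\omega_{B_v\cup v}^{-(\alpha-b_v+1)/2}.
\end{equation}

We have $\omega_{B\cup v}=\omega_B+(x_v-S_{vB}S_{BB}^{-1}x_B)^2/S_{v|B}$.
Thus the factor of $v$ in \eqref{eq:backward} is a Student density in the coordinate $x_v$, multiplied by
$\sqrt\pi\,\Gamma(\frac{\alpha-b_v}2)/\Gamma(\frac{\alpha-b_v+1}2)$.
Every member of $B_v$ ends after $v$, so we can integrate the coordinates in increasing order of $b_v$.
This gives
\[
 \int g_n\,dx_n=\pi^{\frac m2}\frac{\Gamma(\frac{\alpha-m}2)}{\Gamma(\frac\alpha2)}\,g_{n-1}
 =\pi^{\frac m2}\frac{\Gamma_m(\frac{\alpha-1}2)}{\Gamma_m(\frac\alpha2)}\,g_{n-1}.
\]
The multiplier does not depend on the data.
This proves \eqref{eq:free}, and iteration gives both formulae.
\end{proof}

The predictions can be read off from \eqref{eq:backward}.

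\begin{corollary}[Sequential decomposition]
With the notation of the proof,
\[
 \bar p(x\mid x^{n-1})=\prod_v t_{n+\nu-b_v}\Big(x_v\Bigm| S_{vB_v}S_{B_vB_v}^{-1}x_{B_v},\ \frac{S_{v|B_v}\,\omega_{B_v}}{n+\nu-b_v}\Big),
\]
where $t_k(\cdot\mid\mu,s^2)$ is the Student density with $k$ degrees of freedom, location $\mu$ and scale $s$.
\end{corollary}

The construction also allows an unknown mean $\mu$.
Multiply \eqref{eq:luck} by $\exp\{-\frac\kappa2(\mu-\mu_0)^\top K(\mu-\mu_0)\}$, where $\kappa>0$.
The maximizing mean is $\bar\mu_n=(\kappa\mu_0+\sum_{i\le n}x_i)/(\kappa+n)$.
Substituting it leaves the centered problem for the data $\{(\kappa+i-1)/(\kappa+i)\}^{1/2}(x_i-\bar\mu_{i-1})$.
This change of variables is triangular and does not involve $n$.
So the LNML remains horizon-free, and its capacity is $(1+n/\kappa)^{m/2}C_n$.
For the complete graph all $q_v$ vanish, and we recover the formulae of \cite{miyaguchi}, up to the constant factor in the luckiness.

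\section{LNML for General Graphs}

\begin{theorem}[Characterization]\label{thm:main}
For the centered Gaussian graphical model of $G$, the following hold.
\begin{enumerate}
\item[(i)] A horizon-free luckiness exists if and only if $G$ is an interval graph.
\item[(ii)] A conjugate luckiness is horizon-free if and only if $G$ has no induced path or cycle on four vertices.
\end{enumerate}
\end{theorem}

We first turn \eqref{eq:free} into two differential equations.
We then show that, if they have a solution, they have one of the form $\sum_v\lambda_v\log\Sigma_{v|\pa(v)}$ for a perfect orientation.
Finally we construct the intervals from this orientation.

\subsection{Two differential equations}

Let $\pi$ be horizon-free.
Replacing $\pi$ by its upper semicontinuous envelope does not change any $\bar p_n$, and the envelope is finite because $C_n<\infty$.
We make this replacement and put $\varphi=-\log\pi$, $\ell=n/2$ and
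\[
 H(\ell,s)=\sup_{K\in\Omega}\{\ell\log|K|-\ip sK-\varphi(K)\}.
\]

\begin{lemma}[Mixture representation]\label{lem:mix}
There are a probability measure $w$ on $\Omega$ and constants $c_\ell>0$ such that, for all large $\ell\in\frac12\mathbb N$,
\begin{equation}\label{eq:mix}
 e^{H(\ell,s)}=c_\ell\int|K|^\ell e^{-\ip sK}\,w(dK),\qquad s\in\Omega^* .
\end{equation}
The function $\varphi$ is real analytic.
For large $\ell$, locally uniformly in $K$, the point $K$ is the unique maximizer at $s=\ell P(K^{-1})-\nabla\varphi(K)$.
\end{lemma}

\begin{proof}
By \eqref{eq:free}, the densities $\bar p_n$ define an infinite sequence.
The law of its $n\times m$ data matrix is invariant under left multiplication by orthogonal matrices, for every $n$.
By Dawid's theorem \cite{dawid}, any such sequence is a mixture of i.i.d.\ centered normal sequences.
The random covariance is almost surely nonsingular, since the data have a density.

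Hence $e^{H(\ell,PS)}=c_\ell\int|K|^\ell e^{-\ip SK}w(dK)$ for almost every $S>0$, where $w$ is a law on positive definite matrices.
Both sides are convex in $S$ and finite almost everywhere.
They are therefore continuous and equal for all $S>0$.
Differentiating twice along $L^\perp$ shows that $w$ is carried by $L$.
This proves \eqref{eq:mix}, and shows that $H(\ell,\cdot)$ is analytic.

If $K_j$ is a maximizing sequence at $s$, then $H(\ell,s+h)\ge H(\ell,s)-\ip h{K_j}-o(1)$ for all $h$.
So $K_j$ converges to $\hat K=-\nabla_sH$.
This is the mean of the normalized integrand of \eqref{eq:mix}, which we call the posterior, and so it lies in $\Omega$.
By semicontinuity, $\hat K$ is the unique maximizer.

Let $H_\infty(\sigma)=\max_K\{\log|K|-\ip\sigma K\}$, a strictly convex function on $\Omega^*$.
Inserting a fixed $K$ gives $\liminf H(\ell,\ell\sigma)/\ell\ge H_\infty(\sigma)$.
For a fixed admissible pair $(\ell_0,s_0)$ we also have
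\[
 H(\ell,\ell\sigma)\le H(\ell_0,s_0)+(\ell-\ell_0)H_\infty\Big(\frac{\ell\sigma-s_0}{\ell-\ell_0}\Big).
\]
Thus $H(\ell,\ell\sigma)/\ell\to H_\infty(\sigma)$, locally uniformly by convexity.
If $w$ were carried by an affine hyperplane, $H_\infty$ would be affine in the normal direction.
So it is not, and $\nabla_s^2H>0$.

For large $\ell$, the function $H(\ell,\ell\sigma)/\ell+\ip\sigma K$ has a minimum near $\sigma=P(K^{-1})$, locally uniformly in $K$.
Thus every $K$ is a maximizer.
By the inverse function theorem, $s$ is locally an analytic function of $\hat K$.
Then so is $\varphi(\hat K)=\ell\log|\hat K|-\ip s{\hat K}-H(\ell,s)$.
The stated value of $s$ is the first-order condition.
\end{proof}

Many calculations are simplest after \emph{whitening at $K$}.
Choose $\xi_1,\dots,\xi_m\in\mathbb R^m$ with $\xi_v^\top\xi_w=\Sigma_{vw}$, and represent $X\in L$ by $\sum X_{vw}\xi_v\xi_w^\top$.
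Then $K$ becomes $I$.
The space $L$ becomes the span of the matrices $\xi_v\odot\xi_w=\xi_v\xi_w^\top+\xi_w\xi_v^\top$ with $w\in N[v]$.
We keep the letters $L$ and $P$ for this space and its orthogonal projection.

In these coordinates, let $\Phi_\varphi:L\to L$ be the Hessian of $\varphi$ at the given point, and define
\begin{equation}\label{eq:a}
 \Delta\varphi=\tr\Phi_\varphi,\qquad
 a(K)=\frac14\EE\tr X^4-\frac23\sum_{A,B,C}\{\tr(ABC)\}^2 .
\end{equation}
Here $X$ is a standard Gaussian vector of $L$, and $A,B,C$ run through an orthonormal basis of $L$.
The operator $\Delta$ is elliptic with analytic coefficients, and $a$ is analytic.
Both are invariant under congruences that preserve the model.
The function $a$ plays the role of the first Laplace correction term in \cite{bartlett}.

For a function $\chi$ on $\Omega$, let $M(K)\in L$ be its gradient in the coordinates $\sigma=P\Sigma$, so that $d\chi=\ip M{d\Sigma}$.
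Put $Z=\Sigma M$.
This matrix is diagonalizable with real eigenvalues.

\begin{lemma}[Differential equations]\label{lem:pde}
The function $\chi=\varphi-\ip K{\nabla\varphi}$ satisfies $\Delta\chi=\Delta\varphi$ and
\begin{align}
 &\text{the characteristic polynomial of $Z$ does not depend on $K$},\tag{E}\label{eq:E}\\
 &\Delta\chi=2a+\const.\tag{P}\label{eq:P}
\end{align}
\end{lemma}

\begin{proof}
Since $\Omega$ is connected, we may work locally.
The equation $s/\ell=P(\hat K^{-1})-\nabla\varphi(\hat K)/\ell$ defines $\hat K$ as an analytic function of $(1/\ell,s/\ell)$ near $1/\ell=0$.
The corresponding critical value extends $H$ to large real $\ell$, with $\partial_\ell H=\log|\hat K|$ and $\nabla_sH=-\hat K$.

Fix $K$, put $s_\ell=\ell P(K^{-1})-\nabla\varphi(K)$, and let $K'$ follow the posterior at $(\ell,s_\ell)$.
Its cumulants are, up to sign, the $s$-derivatives of $H$.
Implicit differentiation shows that they are rational functions of $\ell$.
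So all moments of $K'$ are rational in $\ell$.
By \eqref{eq:mix},
\begin{equation}\label{eq:shift}
 R(\ell):=\EE|K'|=b(\ell)e^{H(\ell+1,s_\ell)-H(\ell,s_\ell)},\qquad
 K_+:=\hat K(\ell+1,s_\ell)=\frac{\EE[K'|K'|]}{R(\ell)},
\end{equation}
where $b(\ell)=c_\ell/c_{\ell+1}$.
The exponential factor and $K_+$ are analytic in $1/\ell$ at $0$.
By the identity theorem, $b$ has a meromorphic extension in $1/\ell$ that is independent of $K$, and \eqref{eq:shift} holds for all large real $\ell$.
In particular $K_+$ is rational in $\ell$.

Logarithmic differentiation gives
\[
 \frac{R'}R=\frac{b'}b+\log\frac{|K_+|}{|K|}-\ip{K^{-1}}{K_+-K}.
\]
Compare two choices of $K$.
The quotient of the two functions $|K_+|/|K|$ is rational and has a rational logarithm.
It is therefore constant, and its limit at infinity is $1$.
Thus $\partial_\ell H(\ell+1,s)-\partial_\ell H(\ell,s)$ does not depend on $s$, which means that
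\[
 \int_0^1\partial_\ell^2\hat K(\ell+t,s)\,dt=0 .
\]
Expand $\partial_\ell^2\hat K$ in powers of $1/\ell$, with coefficients depending on $s/\ell$.
Its first nonzero term would also be the first term of this integral.
Hence $\partial_\ell^2\hat K=0$, and $\partial_\ell^2H$ does not depend on $s$.

It follows that $|K+t\,\partial_\ell\hat K|/|K|=\exp\int_\ell^{\ell+t}\partial_\ell^2H$ is independent of $K$ for $0\le t\le1$.
So is the spectrum of $K^{-1}\partial_\ell\hat K$.
Now whiten at $K$.
Implicit differentiation gives
\[
 \partial_\ell\hat K=(\ell+\Phi_\varphi)^{-1}I=I/\ell-\Phi_\varphi(I)/\ell^2+O(\ell^{-3}).
\]
The definition of $\chi$ gives $M=\Phi_\varphi(I)$.
This proves \eqref{eq:E}.

By \eqref{eq:shift} and the property of $\partial_\ell^2H$, the ratio $R(\ell)/|K|=\EE|I+Y|$ is also independent of $K$, where $Y=K'-I$ in whitened coordinates.
The vector $Y$ has mean zero and covariance $(\ell+\Phi_\varphi)^{-1}$.
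Its third cumulant is $(A,B,C)\mapsto2\ell^{-2}\tr(ABC)+O(\ell^{-3})$, and its $k$th cumulant is $O(\ell^{1-k})$.
With $p_k=\tr Y^k$, the terms of $|I+Y|$ of degrees two to four are
\[
 \tfrac12(p_1^2-p_2)+\tfrac16(p_1^3-3p_1p_2+2p_3)
 +\tfrac1{24}(p_1^4-6p_1^2p_2+3p_2^2+8p_1p_3-6p_4).
\]
Higher degrees contribute $O(\ell^{-3})$.
The terms $-p_2/2$, $p_3/3$ and $-p_4/4$ together contribute $\frac12\Delta\varphi-a$ to the coefficient of $\ell^{-2}$.
Since $I\in L$, the other contributions depend only on $m$, $d$ and the constant $\tr Z$.
Thus $\Delta\varphi=2a+\const$.
Finally, $\Delta$ and $a$ are invariant under $K\mapsto tK$, so $\Delta\ip K{\nabla\varphi}=\ip K{\nabla\Delta\varphi}=0$.
\end{proof}

From now on, a \emph{solution} is any analytic function $\chi$ on $\Omega$ satisfying \eqref{eq:E} and \eqref{eq:P}.

\subsection{The flow of a solution}

In whitened coordinates, write $M=\sum_\lambda\lambda\Pi_\lambda$ for the spectral decomposition, and put $\cA X=MX+XM$.
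Let $T:L\to L$ be the differential of $K\mapsto M(K)$.
Since $d\sigma=-dK$ at $I$, the operator $-T$ is the Hessian of $\chi$ in $\sigma$.
In particular $T$ is symmetric.
Differentiating $\nabla\chi=-P(\Sigma M\Sigma)$ gives
\begin{equation}\label{eq:hess}
 \Phi_\chi=P\cA P-T .
\end{equation}
Part (iii) below is modeled on the Riccati comparison for distance functions in Riemannian geometry.
All norms are Hilbert--Schmidt norms.

\begin{lemma}[Flow]\label{lem:flow}
Let $\chi$ be a solution.
\begin{enumerate}
\item[(i)] Each $\Pi_\lambda$ lies in $L$. The vector field $M$ has the complete flow $K_t=Ke^{tZ(K)}$.
\item[(ii)] Let $Q(t)$ be the Jacobian determinant of this flow at a given point, in the coordinates $\sigma$.
Then $Q$ is a homogeneous polynomial of degree $d$ in the numbers $e^{-\lambda t}$, and $Q'/Q=-\Delta\chi(K_t)$.
\item[(iii)] We have $-2\frac d{dt}a(K_t)\big|_{t=0}\ge\frac34\|P^\perp\cA P\|^2$, where $P^\perp=1-P$.
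\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:E} and first-order eigenvalue perturbation, $\Pi_\lambda(TX-\lambda X)\Pi_\lambda=0$ for all $X\in L$.
By the symmetry of $T$,
\begin{equation}\label{eq:eig}
 T(PY)=\lambda PY\qquad\text{whenever }Y=Y^\top=\Pi_\lambda Y\Pi_\lambda .
\end{equation}
So the matrices $P\Pi_\lambda$ are mutually orthogonal, and their sum is $I$.
Hence $\|P\Pi_\lambda\|^2=\ip{P\Pi_\lambda}I=\|\Pi_\lambda\|^2$, and $\Pi_\lambda\in L$.
Now \eqref{eq:eig} gives $TM=M^2$.
As $dZ(X)=TX-XM$, the matrix $Z$ is constant along the flow.
Thus $K_t=\sum e^{\lambda t}\Pi_\lambda$, which stays in $\Omega$.

(ii) For $\lambda\ne\lambda'$, the $(\lambda,\lambda')$ blocks of the differentials of $K_t$ and of $\Sigma_t=K_t^{-1}$ are those of
\begin{align}
 &e^{\lambda't}X+\frac{e^{\lambda t}-e^{\lambda't}}{\lambda-\lambda'}(TX-\lambda'X)&&(dK=X),\label{eq:dK}\\
 &e^{-\lambda t}X-\frac{e^{-\lambda t}-e^{-\lambda't}}{\lambda-\lambda'}(TX-\lambda'X)&&(d\Sigma=X),\label{eq:dS}
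\end{align}
respectively.
On diagonal blocks only the first terms remain.
Applying $P$ to \eqref{eq:dS} gives the form of $Q$.
In the coordinates $\sigma$ the vector field is $\nabla\chi$, and its divergence is $-\Delta\chi$.
Liouville's formula gives the rest.

(iii) Let $\cU$ and $\cD$ multiply the $(\lambda,\lambda')$ block by $\max(\lambda,\lambda')$ and $\min(\lambda,\lambda')$, so that $\cA=\cU+\cD$.
Write \eqref{eq:dK} as $dK_t=\mathcal C_t(T-\mathcal E_t)$, where $\mathcal C_t$ and $\mathcal E_t$ multiply the blocks by
\[
 \frac{e^{\lambda t}-e^{\lambda't}}{\lambda-\lambda'}\qquad\text{and}\qquad
 \frac{\lambda'e^{\lambda t}-\lambda e^{\lambda't}}{e^{\lambda t}-e^{\lambda't}},
\]
with limits taken when $\lambda=\lambda'$.
For $t\ne0$, the operator $\mathcal C_t$ is definite and $dK_t$ is invertible on $L$.
Therefore the symmetric operator $T-P\mathcal E_tP=(P\mathcal C_t^{-1}P)\,dK_t$ is invertible on $L$.
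It equals $1/t+O(1)$ near $t=0$, so it is definite with the sign of $t$ for all $t\ne0$.
Letting $t\to\pm\infty$ yields
\[
 P\cD P\le T\le P\cU P .
\]

By \eqref{eq:dS}, the first two $t$-derivatives of $d\sigma_t$ at $0$ are $T-P\cA P$ and $P(\cA^2-\cU\cD-\cA T)P$.
Consequently
\begin{align*}
 (\log Q)''(0)&=\|P^\perp\cA P\|^2+\tr(P\cA PT)-\tr T^2-\tr(P\cU\cD P)\\
 &=\|P^\perp\cA P\|^2-\ip{P^\perp\cU P}{P^\perp\cD P}+\tr\{(P\cU P-T)(T-P\cD P)\}.
\end{align*}
The last trace is nonnegative, and the inner product is at most $\frac14\|P^\perp\cA P\|^2$.
By (ii) and \eqref{eq:P}, the left side is $-2\frac d{dt}a(K_t)|_{t=0}$.
\end{proof}

We also need some values of $a$.
The \emph{locus} of a set of disjoint edges is the set of $K\in\Omega$ for which all off-diagonal entries of $\Sigma$ vanish, except possibly on those edges.

\begin{lemma}[Values of $a$]\label{lem:a}
\begin{enumerate}
\item[(i)] The differential of $a$ vanishes at $K=I$.
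\item[(ii)] Let $1\sim2\sim3\sim4\sim1$ be an induced cycle.
On the locus of the edges $12$ and $34$, with correlations $r$ and $r'$, the function $(1-r^2r'^2)^2a$ is a polynomial in $(r^2,r'^2)$.
This polynomial equals $\frac54(1-r^2)(1-r'^2)$ where $r^2r'^2=1$.
\item[(iii)] Suppose that $G$ has no induced four-cycle.
On the locus of an edge $ij$, with correlation $r$,
\[
 a=\const+\tfrac14\,\big|N[i]\setminus N[j]\big|\,\big|N[j]\setminus N[i]\big|\,r^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the invariance of $a$ under rescalings and sign changes of the variables.

(ii) After whitening, $L$ contains all symmetric matrices on each of the orthogonal planes spanned by $\xi_1,\xi_2$ and by $\xi_3,\xi_4$.
Its part between the planes has the orthonormal basis
\[
 A_\pm=\frac{\xi_2\odot\xi_3\pm\xi_1\odot\xi_4}{2\sqrt{1\pm rr'}} .
\]
Sums in \eqref{eq:a} over the remaining blocks of $L$ give polynomials in $r,r'$.
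So denominators arise only from the tensors $A_\pm\otimes A_\pm$.
A product of three matrices $A_\pm$ has trace zero, so the poles have order at most two.
Since $A_-^2\in L$, the terms quadratic in $A_-\otimes A_-$ sum to
\[
 \tfrac34\tr A_-^4-\tfrac23\cdot3\|A_-^2\|^2=-\tfrac54\tr A_-^4 .
\]
The map $\xi_2\xi_3^\top-\xi_1\xi_4^\top$ between the planes has squared norm $2(1-rr')$ and squared determinant $(1-r^2)(1-r'^2)$.
Hence
\[
 \tr A_-^4=\frac12-\frac{(1-r^2)(1-r'^2)}{4(1-rr')^2}.
\]
As $a$ is even in $r$ and in $r'$, the claim follows.

(iii) Let $V$ be the span of $\xi_i,\xi_j$, and normalize the variances to $1$.
The block of $X$ between $V$ and another vertex $k$ is $\eta_k\odot\xi_k/\sqrt2$.
The vectors $\eta_k$ are independent, and $\eta_k$ is standard Gaussian in the span of $\{\xi_v:v\in\{i,j\},\,v\sim k\}$.
The block on $V$ is rotation invariant.
Thus a term of \eqref{eq:a} can depend on $r$ only if it involves both some $k\in N[i]\setminus N[j]$ and some $l\in N[j]\setminus N[i]$.
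A nonzero cubic term of this kind requires $k\sim l$, which would give an induced four-cycle.
In $\EE\tr X^4$ such terms come only from $\frac12\sum_{k,l}\EE(\eta_k^\top\eta_l)^2$, and each such unordered pair contributes $r^2$.
\end{proof}

\subsection{A normal form}

We now use the coordinates $y_v=\log\Sigma_{vv}$ together with the correlations $r_e$ on the edges $e$ of $G$.

\begin{lemma}[Normal form]\label{lem:normal}
If a solution exists, then there are a solution $\chi$, numbers $\lambda_v$, and a direction on each edge $vw$ with $\lambda_v\ne\lambda_w$, such that
\begin{equation}\label{eq:normal}
 \chi=\sum_v\lambda_vy_v-\sum_e\lambda_{\mathrm{head}(e)}r_e^2+O(|r|^3)\qquad\text{for all }y .
\end{equation}
For an undirected edge, either endpoint serves as the head.
Each Taylor coefficient in $r$ of $\chi-\sum\lambda_vy_v$ is bounded in $y$.
Moreover,
\begin{equation}\label{eq:twin}
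 u\to w\to v,\quad N[u]=N[v],\quad \lambda_u=\lambda_v\qquad\Longrightarrow\qquad v<u .
\end{equation}
\end{lemma}

\begin{proof}
Lemmas \ref{lem:flow}(iii) and \ref{lem:a}(i) give $\cA L\subset L$ at $K=I$.
For distinct $u,v,w$ with $u\sim w$, the $(v,u)$ entry of $\cA(e_w\odot e_u)$ is $M_{vw}$.
So $M_{vw}\neq0$ implies that $v$ and $w$ are twins.
Invertible linear maps within twin classes preserve the model.
After an orthogonal map of this kind, $M(I)=\diag(\lambda_v)$.

Let $\mathcal S$ be the set of solutions with this value of $M(I)$, with $\chi(I)=0$, and with the same constant in \eqref{eq:P}.
By \eqref{eq:E}, their gradients are locally uniformly bounded.
Interior estimates and analytic regularity for the linear elliptic equation \eqref{eq:P} show that $\mathcal S$ is compact in $C^\infty_{\rm loc}(\Omega)$.

Write $d\chi=\sum z_v\,dy_v+2\sum p_e\,dr_e$.
Put $D=\diag(e^{y_v/2})$ and $\tilde Z=D^{-1}ZD$.
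The matrix $\tilde Z$ is the correlation matrix times $DMD$, and the latter has entries $p_{vw}$ on edges and $z_v-\sum_wr_{vw}p_{vw}$ on the diagonal.
Thus $\tilde Z$ is a function of $(r,z,p)$ alone.
We have $\tilde Z_{vv}=z_v$ and, to first order in $(r,p)$,
\begin{equation}\label{eq:Zlin}
 \tilde Z_{vw}=p_{vw}+z_wr_{vw}\quad\text{on edges},\qquad \tilde Z_{vw}=0\quad\text{on non-edges}.
\end{equation}
By \eqref{eq:E}, $\tilde Z$ is conjugate to $\diag(\lambda_v)$.
Near that matrix, the conjugacy class is a graph over the entries $(v,w)$ with $\lambda_v\ne\lambda_w$.
For $\lambda_v=\lambda_{v'}$ its equations are
\begin{equation}\label{eq:class}
 \tilde Z_{vv'}=\lambda_v1_{v=v'}+\sum_{w:\lambda_w\ne\lambda_v}\frac{\tilde Z_{vw}\tilde Z_{wv'}}{\lambda_w-\lambda_v}
 +\text{terms of order at least three in those entries}.
\end{equation}

Let $h_v(r,z,p)$ be the left side minus the right side for $v'=v$.
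By the method of characteristics, the graph of $d\chi$ is invariant under the Hamiltonian flow of $h_v$.
On the set $r=p=0$, $z=\lambda$, this flow is translation in $y_v$.
Hence $d\chi=\sum\lambda_v\,dy_v$ wherever $r=0$.
The momentum conjugate to $r_e$ is $2p_e$.
So, by \eqref{eq:Zlin}, the linearized flow on an edge $vw$ with $\lambda_w\ne\lambda_v$ is
\begin{equation}\label{eq:transport}
 \frac d{dt}\tilde Z_{vw}=-\tfrac12\tilde Z_{vw},\qquad\frac d{dt}\tilde Z_{wv}=\tfrac12\tilde Z_{wv},
\end{equation}
and it is trivial on all other edges.

For $\chi\in\mathcal S$, let $\cZ(\chi)$ be the image of the differential of $Z$ at $I$.
By \eqref{eq:eig}, \eqref{eq:Zlin} and \eqref{eq:class}, its elements are supported on the edges with $\lambda_v\ne\lambda_w$.
They are parametrized freely by the differences $dZ_{vw}-dZ_{wv}=(\lambda_w-\lambda_v)dr_{vw}$ on these edges.

Let $\mathcal G$ be the group of invertible matrices that mix only twins with equal $\lambda$.
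For $g\in\mathcal G$ put $\chi^g(\Sigma)=\chi(g\Sigma g^\top)-\chi(gg^\top)$.
Then $\chi^g\in\mathcal S$ and $\cZ(\chi^g)=g^{-1}\cZ(\chi)g$.
Indeed, this is immediate for orthogonal $g$, it follows from \eqref{eq:transport} for positive diagonal $g$, and these matrices generate $\mathcal G$.

A connected group of real triangular matrices has a fixed point in every nonempty compact invariant subset of a real projective space \cite{vinberg}.
Apply this, through the Pl\"ucker embedding, to $\{\cZ(\chi):\chi\in\mathcal S\}$ and the upper triangular elements of $\mathcal G$ with positive diagonal.
We obtain a $\chi$ for which $\cZ=\cZ(\chi)$ is fixed.

Invariance under diagonal matrices means that $\cZ$ is spanned by matrix units.
So it contains exactly one of $e_we_v^\top$ and $e_ve_w^\top$ for each edge with $\lambda_v\ne\lambda_w$.
Write $v\to w$ in the first case.
Then $\tilde Z_{vw}$ vanishes to first order for all $y$, that is, $p_{vw}=-\lambda_wr_{vw}+O(|r|^2)$.
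The same holds on undirected edges by \eqref{eq:class}.
This proves \eqref{eq:normal}, and boundedness follows from $\chi^D\in\mathcal S$.

Finally, suppose that the left side of \eqref{eq:twin} holds with $u<v$.
Triangular invariance gives $[e_ue_v^\top,e_ve_w^\top]=e_ue_w^\top\in\cZ$, contradicting $u\to w$.
\end{proof}

We fix this solution for the rest of the section.

\begin{lemma}[Rigidity]\label{lem:rigid}
\begin{enumerate}
\item[(i)] The function $\chi-\sum\lambda_vy_v$ is independent of $y$ and invariant under sign changes of the variables.
\item[(ii)] If the arrows extend to a perfect orientation, then $\chi=\sum_v\lambda_v\log\Sigma_{v|\pa(v)}$.
\item[(iii)] The flow preserves the locus of any set of disjoint edges.
On such a locus, $\rho_e=r_e^2/(1-r_e^2)$ is multiplied by $e^{(\lambda_j-\lambda_i)t}$ if $e$ is an arrow $i\to j$, and is constant if $e$ is undirected.
\end{enumerate}
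\end{lemma}

\begin{proof}
Let $\chi'\neq\chi$ be another analytic function satisfying \eqref{eq:E}, \eqref{eq:normal} and the boundedness condition.
Let $\delta(y,r)$ be the lowest nonzero homogeneous part in $r$ of $\chi-\chi'$, of degree $k\ge3$.
The entries of $\tilde Z-\tilde Z'$ are $\frac12\partial\delta/\partial r_{vw}+O(|r|^k)$ on edges and $O(|r|^k)$ on non-edges.
Subtract the two versions of \eqref{eq:class}.
For $v\ne v'$, we find that $\delta$ does not involve undirected edges.
For $v=v'$, we find
\[
 \frac{\partial\delta}{\partial y_v}=\frac12\sum_{w\to v}r_{vw}\frac{\partial\delta}{\partial r_{vw}}
 -\frac12\sum_{v\to w}r_{vw}\frac{\partial\delta}{\partial r_{vw}} .
\]
Each coefficient of $\delta$ is therefore an exponential in $y$, and being bounded it is constant.
So in each monomial of $\delta$, the total exponent of the arrows entering any vertex equals that of the arrows leaving it.
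Such a monomial is invariant under sign changes, and its edges contain a directed cycle.

If $\chi'$ is obtained from $\chi$ by a sign change, then $\delta$ is both even and odd under that change, which is impossible.
If $\chi'=\chi^D$ for a positive diagonal $D$, then applying $D$ repeatedly makes a Taylor coefficient of $\chi$ grow linearly, which is also impossible.
This proves (i).

For (ii), the function $\chi'=\sum\lambda_v\log\Sigma_{v|\pa(v)}$ has $M'=\sum\lambda_vk_vk_v^\top$ in the notation of \eqref{eq:chol}.
So it satisfies \eqref{eq:E}.
It also satisfies \eqref{eq:normal} and the boundedness condition.
There is no directed cycle, so $\chi'=\chi$.

For (iii), a locus is the fixed set of a group of sign changes.
By (i), $M$ has the same block structure as $K$ there.
So the restriction of $\chi$ satisfies \eqref{eq:E} for the graph consisting of the given edges.
The argument for (ii) did not use \eqref{eq:P}, and it applies to this restriction.
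The flow on the locus is thus $\sum e^{\lambda_vt}k_vk_v^\top$, which gives the claim.
\end{proof}

\begin{lemma}[Orientation]\label{lem:orient}
The arrows extend to a perfect orientation of $G$.
\end{lemma}

\begin{proof}
\emph{Step 1: if $u\to w\leftarrow v$ with $u\ne v$, then $u\sim v$.}
Take $K=I+t(e_u\odot e_w+e_v\odot e_w)$.
Let $Y$ be $K$ times the spectral projection of $Z$ for $\lambda_w$, and let $J=\{i:\lambda_i=\lambda_w\}$.
The matrix $Y$ has rank $|J|$, and it lies in $L$ by Lemma~\ref{lem:flow}(i).
By \eqref{eq:normal}, $T$ acts at $I$ as $\lambda_w$ on both edges.
The coefficient of the exponential with rate $\lambda_w$ in \eqref{eq:dK} then shows that the rows $Y_{uJ}$ and $Y_{vJ}$ are $te_w^\top+O(t^2)$, while $Y_{JJ}=I+O(t)$.
The rank condition gives $Y_{uv}=Y_{uJ}Y_{JJ}^{-1}Y_{Jv}=t^2+O(t^3)$.
So $u\sim v$.

\emph{Step 2: there is no induced four-cycle.}
We first note that $a$ is constant on the locus of any set of disjoint undirected edges.
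Indeed, it is constant along each flow line by Lemma~\ref{lem:rigid}(iii), so $Q$ is a single exponential.
By Lemma~\ref{lem:flow}(ii), $\Delta\chi$ takes only finitely many values on the connected locus, so it is constant there.

Consider the locus in Lemma~\ref{lem:a}(ii).
There $a$ is not constant, so one of the two edges is directed.
Take a flow line with $rr'\ne0$.
The exponential sum $1+\rho_{12}(t)+\rho_{34}(t)$ has at least two distinct frequencies, so it has a complex zero by Hadamard's factorization theorem.
At that zero $r^2$ and $r'^2$ are finite and different from $1$, and $r^2r'^2=1$.
Thus the continuation of $a(K_t)$ has a pole of order at least two.
But $Q$ is entire, so $Q'/Q$ has only simple poles.
This contradicts \eqref{eq:P}.

\emph{Step 3: $G$ is chordal.}
By Step 2 and Lemma~\ref{lem:a}(iii), the endpoints of an undirected edge have nested neighborhoods.
Now let $i\to j$ and $w\in N[j]\setminus N[i]$.
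At a point of the locus of $ij$ with $r\ne0$, the vector $\xi_j$ is not an eigenvector of $M$.
So $\cA(\xi_j\odot\xi_w)\notin L$, and $a$ strictly decreases along the flow by Lemma~\ref{lem:flow}(iii).
Lemmas \ref{lem:a}(iii) and \ref{lem:rigid}(iii) now show that every arrow $i\to j$ satisfies
\begin{equation}\label{eq:dich}
 N[j]\subseteq N[i],\qquad\text{or}\qquad N[i],N[j]\text{ are not nested and }\lambda_i>\lambda_j .
\end{equation}
On an induced cycle of length at least five, adjacent vertices never have nested neighborhoods.
Both cycle edges at a vertex with least $\lambda$ therefore point to it, contradicting Step 1.

\emph{Step 4: there is no directed triangle.}
Suppose that $i\to j\to k\to i$.
The three values of $\lambda$ are distinct.
Let $2\kappa$ be the coefficient of $r_{ij}r_{jk}r_{ki}$ in $\chi$.
Work on the locus of $ij$, at a point with unit variances and small correlation $r$.
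By sign symmetry, the coordinates $(\sigma_{ik},\sigma_{jk})$ form a diagonal block of $d\sigma_t$.
Let $Q_k(t)$ be its determinant, and put $\tau_v=e^{-\lambda_vt}$.
We compute the coefficient of $\tau_i\tau_k$ in $Q_k$ in two ways.

By Liouville's formula and Lemma~\ref{lem:rigid}(i), $Q_k'/Q_k$ is an analytic function of $r_{ij}(t)^2$ alone.
Its value at $0$ is $-\lambda_j-\lambda_k$, by \eqref{eq:dS} and \eqref{eq:normal}.
So $Q_k/(\tau_j\tau_k)$ is a power series in $\rho_{ij}(t)$ when the latter is small, with nonzero constant term.
Being a finite exponential sum, it is a polynomial in $\rho_{ij}(t)$.
Every complex zero of $Q_k$ is a zero of $Q$, hence a pole of $a(K_t)$.
By Lemma~\ref{lem:a}(iii), this requires $\rho_{ij}(t)=-1$.
Therefore
\[
 Q_k(t)=\tau_j\tau_k\Big(\frac{1+\rho_{ij}(t)}{1+\rho_{ij}(0)}\Big)^{l}
\]
for an integer $l\ge0$, which is determined by $Q_k'/Q_k$ and so does not depend on $r$.
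The coefficient of $\tau_i\tau_k$ is $lr^2+O(r^4)$.

For the second computation, use the orthonormal eigenvectors $\xi_i$ and $(\xi_j-r\xi_i)/\sqrt{1-r^2}$ of $M$.
They give coordinates $\eta_1,\eta_2$ on the block, with $r_{ik}=\eta_1$ and $r_{jk}=r\eta_1+\sqrt{1-r^2}\,\eta_2$.
Up to $O(r^2)$ in its coefficients, the quadratic part of $\chi$ on the block is $-\lambda_ir_{ik}^2-\lambda_kr_{jk}^2+2\kappa r\,r_{ik}r_{jk}$.
So $T$ acts on the block as
\[
 T_k=\begin{pmatrix}\lambda_i&(\lambda_k-\kappa)r\\(\lambda_k-\kappa)r&\lambda_k\end{pmatrix}+O(r^2).
\]
Put $\Theta=\diag(\lambda_i-\lambda_k,\lambda_j-\lambda_k)^{-1}(T_k-\lambda_kI)$.
By \eqref{eq:dS}, $Q_k=\det\{\diag(\tau_i,\tau_j)(I-\Theta)+\tau_k\Theta\}$.
The exponential $\tau_i\tau_k$ differs from $\tau_i\tau_j$, $\tau_j\tau_k$ and $\tau_k^2$, and its coefficient is $(1-\Theta_{11})\Theta_{22}+\Theta_{12}\Theta_{21}$.
Comparing the terms of order $r^2$ gives
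\[
 \frac{(\lambda_k-\kappa)^2}{(\lambda_i-\lambda_k)(\lambda_j-\lambda_k)}=l\in\{0,1,2,\dots\}.
\]
The same conclusion holds for each cyclic rotation of $(i,j,k)$.
Let the three values be $\lambda^{(1)}<\lambda^{(2)}<\lambda^{(3)}$.
Taking $\lambda_k=\lambda^{(2)}$ makes the denominator negative, so $\kappa=\lambda^{(2)}$.
Taking $\lambda_k=\lambda^{(1)}$ then gives the value $(\lambda^{(2)}-\lambda^{(1)})/(\lambda^{(3)}-\lambda^{(1)})\in(0,1)$, a contradiction.

\emph{Step 5: extension.}
Direct each undirected edge with strictly nested neighborhoods from the larger neighborhood to the smaller.
Then \eqref{eq:dich} still holds, and the remaining undirected edges join twins with equal $\lambda$.
We claim that
\begin{equation}\label{eq:ear}
 u\to w\to v,\quad\lambda_u=\lambda_v,\quad N[u]\subseteq N[v]\qquad\Longrightarrow\qquad u,w,v\text{ are twins}.
\end{equation}
Since $\lambda_u=\lambda_v$, one of the two arrows is of the first kind in \eqref{eq:dich}.
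Together with $N[u]\subseteq N[v]$, this makes the neighborhoods on the other arrow nested.
So both arrows are of the first kind, which proves the claim.

Suppose that there is a directed cycle, and take a shortest one.
If it is a triangle, it contains a new arrow $v\to u$ by Step 4, contradicting \eqref{eq:ear}.
Otherwise all its chords are undirected.
By chordality, some chord joins the ends of a subpath $u\to w\to v$, and these three vertices are twins by \eqref{eq:ear}.
The successor $w'$ of $v$ is then adjacent to $u$.
If $uw'$ were a chord, $v$ and $w'$ would be twins with equal $\lambda$, and their edge would be undirected.
So the cycle is $u\to w\to v\to w'\to u$, and $w'$ is also a twin by \eqref{eq:ear}.
No arrow between twins is new, so \eqref{eq:twin} gives both $v<u$ and $u<v$.

Thus there is no directed cycle.
Direct the remaining edges along a linear extension.
An arrow $i\to j$ added in this step has $N[j]\subseteq N[i]$, so $i$ is adjacent to every other parent of $j$.
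Together with Step 1, this shows that the orientation is perfect.
\end{proof}

\subsection{Construction of the intervals}

Fix this perfect orientation, so that $\chi=\sum\lambda_v\log\Sigma_{v|\pa(v)}$ by Lemma~\ref{lem:rigid}(ii).
Let $\ch(v)$ be the set of children of $v$, and put $F(v)=\ch(v)\cup\{v\}$.
Call an arrow $i\to j$ \emph{active} if $F(j)\not\subseteq F(i)$.

\begin{lemma}[Local constraints]\label{lem:local}
There are real numbers $\gamma_v$ with the following properties.
\begin{enumerate}
\item[(a)] If $i\to j$ is active, then $\gamma_j-\gamma_i=|F(j)\setminus F(i)|$.
\item[(b)] If $c\to i$ and $c\to j$ are distinct active arrows, then $i\sim j$.
\item[(c)] If $c\to i$ is active and $i\to j$, then $F(c)\cap F(j)\subseteq F(i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Whitening sends the vectors $k_v$ of \eqref{eq:chol} to an orthonormal basis $(\varepsilon_v)$.
Let $P_v$ be the projection onto the span of $\{\xi_u:u\in\pa(v)\}$.
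Then $L$ is the orthogonal sum of spaces $L_v$.
The space $L_v$ has an orthonormal basis consisting of $\varepsilon_v\varepsilon_v^\top$ and the matrices $\varepsilon_v\odot\zeta/\sqrt2$, where $\zeta$ runs through an orthonormal basis of the range of $P_v$.
For the resulting basis of $L$,
\[
 \sum_AA^2=I+\tfrac12W,\qquad W=\sum_v\big(P_v+|\pa(v)|\,\varepsilon_v\varepsilon_v^\top\big).
\]

Order the vertices compatibly with the arrows.
If $w$ precedes $v$, every element of $L_w$ annihilates $\varepsilon_v$.
So $\tr(ABAB)=0$ for $A\in L_v$ and $B\in L_w$.
Terms that involve a single $L_v$ depend only on $|\pa(v)|$.
Wick's formula therefore gives $\EE\tr X^4=2\|I+W/2\|^2+\const$.

In a nonzero cubic term of \eqref{eq:a}, the latest vertex $v$ occurs at least twice.
The terms where it occurs exactly twice sum to $\frac34\sum_C\|P_vCP_v\|^2$, with $C$ running through the bases of the earlier $L_w$.
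Since $\pa(v)$ is a clique, the sum of these spaces contains all symmetric matrices on the range of $P_v$.
So this contribution is constant, and $a=\frac18\|W\|^2+\const$.

Next, $M=\sum\lambda_v\varepsilon_v\varepsilon_v^\top$.
The variations of $k_vk_v^\top$ span $L_v$, so $T=\lambda_v$ on $L_v$.
By \eqref{eq:hess}, $\Delta\chi=\ip MW+\const$.
Equation \eqref{eq:P} thus says that
\[
 \|U\|^2\text{ is constant},\qquad U=W-2M .
\]
Put $\gamma_v=|\pa(v)|+|\ch(v)|-2\lambda_v$, so that $U=\diag(\gamma_v)$ when $K$ is diagonal.
For $i\to j$, put $n_{ij}=|F(j)\setminus F(i)|$.
This counts the vertices that have $j$ but not $i$ as a parent.
Below we use unit variances and set all regression coefficients to zero except on the indicated arrows.
We write $D$ for a diagonal matrix, in the basis $(\varepsilon_v)$, that does not depend on the correlations.

For the single arrow $i\to j$ with correlation $r$, we have $U=\diag(\gamma_v)+n_{ij}(\xi_j\xi_j^\top-\varepsilon_j\varepsilon_j^\top)$.
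Hence $\|U\|^2=\const+2n_{ij}(\gamma_i-\gamma_j+n_{ij})r^2$, which gives (a).

For $i\leftarrow c\to j$ with $i\not\sim j$ and correlations $r,r'$, no vertex has both $i$ and $j$ as parents.
Hence $U=D+n_{ci}\xi_i\xi_i^\top+n_{cj}\xi_j\xi_j^\top$.
The coefficient of $r^2r'^2$ in $\|U\|^2$ is $2n_{ci}n_{cj}$, which gives (b).

For $c\to i\to j$ with correlations $r,r'$, put $z=|(F(c)\cap F(j))\setminus F(i)|$.
Then, for some integer $z'$,
\[
 U=D+n_{ci}\xi_i\xi_i^\top+z'\xi_j\xi_j^\top+z\,hh^\top,\qquad h=\frac{\xi_j-rr'\varepsilon_c}{\sqrt{1-r^2r'^2}} .
\]
Up to a polynomial in $(r^2,r'^2)$, the squared norm is
\[
 2z\,\frac{n_{ci}r'^2(1-r^2)^2+D_{ii}r'^2(1-r^2)+D_{jj}(1-r'^2)}{1-r^2r'^2}.
\]
At $r'^2=r^{-2}$ the numerator is $r^{-2}(1-r^2)\{n_{ci}(1-r^2)+D_{ii}-D_{jj}\}$.
So the pole can be absent only if $zn_{ci}=0$, which gives (c).
\end{proof}

\begin{lemma}[Intervals]\label{lem:interval}
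A graph with a perfect orientation satisfying (a)--(c) is an interval graph.
\end{lemma}

\begin{proof}
Let $A_v$ consist of $v$ and its descendants.
We first show that
\begin{equation}\label{eq:enter}
 c\notin A_v,\quad F(c)\cap A_v\ne\emptyset\qquad\Longrightarrow\qquad c\to v .
\end{equation}
If $c\to w$ and $u\to w$ with $u\in A_v$, then $c\sim u$, and the direction is $c\to u$ because $c\notin A_v$.
Repeating this backwards along a directed path from $v$ proves \eqref{eq:enter}.

The set $A_v\setminus\{v\}$ is the union of the sets $A_b$, where $b$ runs through its vertices that have no parent in it.
Each such $b$ is a child of $v$.
By \eqref{eq:enter}, these sets are disjoint and no edge joins two of them.
We call them the \emph{branches} of $v$.

Say that $c$ \emph{cuts} $A_v$ if $c\notin A_v$ and $F(c)$ meets $A_v$ without containing it.
Following a directed path from $v$ out of $F(c)$, we see that $c$ then has an active arrow into $A_v$.
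By (b), a vertex cuts at most one branch of any given vertex.

\emph{Claim. If $c$ cuts $A_v$, then the sets $F(c)\cap A_v$ and $F(v)$ are nested, and}
\begin{equation}\label{eq:level}
 \gamma_c-|F(c)\cap A_v|=\gamma_v-|F(v)| .
\end{equation}
Suppose first that $c\to v$ is active.
If $F(c)\cap A_v$ had a vertex outside $F(v)$, a shortest directed path to it would begin $v\to j\to w$ with $w\notin F(v)$.
By \eqref{eq:enter}, $w\in F(c)$, contradicting (c).
So $F(c)\cap A_v\subseteq F(v)$, and \eqref{eq:level} is (a).

If $c\to v$ is not active, then $F(v)\subseteq F(c)$.
Both vertices then meet every branch of $v$.
The vertex $c$ cuts some branch $A_b$, and hence so does $v$.
All other branches are contained in both $F(c)$ and $F(v)$.
Now \eqref{eq:level} follows by induction on $|A_v|$, applying it to $c$ and to $v$ in $A_b$.
This proves the claim.

We next construct, by induction, a linear order of $A_v$ that starts at $v$ and has two properties:
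the set $F(c)\cap A_v$ is an initial segment for every $c\in\pa(v)\cup\{v\}$,
and each $F(w)$ with $w\in A_v$ is a consecutive block starting at $w$.

The vertices of $\pa(v)\cup\{v\}$ are pairwise adjacent.
If $c\to c'$ are two of them, then $F(c)$ either contains or cuts $A_{c'}\supseteq A_v$.
By the claim, the sets $F(c)\cap A_v$ therefore form a chain.
Append $A_v$ to it, and write it as $I_1\subset\dots\subset I_k$.
For a branch $B$, let $s(B)$ be the least $t$ such that $I_t$ meets $B$, and let $e(B)$ be the least $t$ such that $I_t$ contains $B$.
List $v$ first, and then the branches in lexicographic order of $(s,e)$, each with the order given by induction.

It suffices to show that, if $B$ precedes $B'$ and $I_t$ meets $B'$, then $I_t\supseteq B$.
Suppose not.
Since $s(B)\le s(B')\le t$, the sets $I_{s(B)}\subseteq I_t$ both come from vertices that cut $B$.
Subtract \eqref{eq:level} for $A_v$ from \eqref{eq:level} for $B$, noting that the former is trivially true for $c=v$.
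This shows that $|F(c)\cap(A_v\setminus B)|$ is the same for all such vertices $c$.
Hence $I_{s(B)}$ and $I_t$ agree outside $B$, and $I_{s(B)}$ meets $B'$.
Its vertex cannot cut two branches, so $I_{s(B)}\supseteq B'$.
Thus $s(B')=e(B')=s(B)<e(B)$, contradicting the order of $B$ and $B'$.

By \eqref{eq:enter}, the sets $A_v$ for parentless $v$ are the components of $G$.
Concatenate their orders, and let $o(v)$ be the position of $v$.
The intervals $[o(v),\,o(v)+|\ch(v)|]$ represent $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In (i), sufficiency is Theorem~\ref{thm:closed}.
Conversely, a horizon-free luckiness gives a solution by Lemma~\ref{lem:pde}.
Lemmas \ref{lem:normal}--\ref{lem:interval} then show that $G$ is an interval graph.

For a conjugate luckiness, $\Delta\varphi$ is constant.
If it is horizon-free, then $a$ is constant by Lemma~\ref{lem:pde}.
Parts (ii) and (iii) of Lemma~\ref{lem:a} exclude induced cycles and paths on four vertices.

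Conversely, a graph without these induced subgraphs is obtained from a rooted forest by joining each vertex to all its ancestors \cite{wolk}.
Take $\pa(v)$ to be the set of ancestors.
For the conjugate luckiness, \eqref{eq:forward} holds with $q_v=0$.
Let $z_v$ be the residual $x_v-S_{vB}S_{BB}^{-1}x_B$ divided by $(S_{v|B}\,\omega_B)^{1/2}$, where $B=\pa(v)$.
Then $\omega_{\pa(v)\cup v}/\omega_{\pa(v)}=1+z_v^2$ and $\omega_{\pa(v)}=\prod_{u\in\pa(v)}(1+z_u^2)$.
Hence
\[
 \int\frac{g_n}{g_{n-1}}\,dx_n=\prod_v\int(1+z^2)^{-(n+\nu-|\ch(v)|)/2}\,dz .
\]
This is finite and does not depend on the data, which proves \eqref{eq:free}.
\end{proof}

\section{Discussion}

Interval graphs include the usual models for ordered variables.
If the precision matrix has bandwidth $k$, then $q_v=\max(v-k-1,0)$ in \eqref{eq:luck}.
The only change from the conjugate luckiness is that the shape parameter of each variable is lowered by the number of earlier variables to which it is not adjacent.
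For $k\ge1$ and $m\ge k+3$ a change is necessary, since the vertices $1,2,k+2,k+3$ form an induced path.
The hyperparameters $\nu$ and $S_0$ keep the same range as for the complete graph.

Theorem~\ref{thm:main} also makes existence easy to decide, since interval graphs can be recognized in linear time \cite{booth}.
The minimal graphs without a horizon-free luckiness are the forbidden induced subgraphs listed by Lekkerkerker and Boland \cite{lb}.
In particular, a tree has a horizon-free luckiness exactly when its non-leaf vertices lie on one path.
The smallest tree without one consists of three paths of length two joined at an endpoint.

Positivity of the luckiness cannot be dropped from the definition, because a luckiness supported at a single point makes any model horizon-free.
The construction covers both known and unknown means, whereas the necessity proof covers known means only.
It uses the fact that $|K|$ is a polynomial in the natural parameter, through \eqref{eq:shift}.
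Necessity for unknown means, and the classification for general linear constraints on the precision matrix, are not settled here.

\end{document}
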